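\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\hH}{\hat{H}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\KO}{\textsc{Knockout}}
\DeclareMathOperator{\E}{E}

\title{A Short Proof for Private Entropy Estimation\\ of Tree-structured Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of many users holds one sample from a tree-structured distribution on $d$ variables of constant support size. The main theorem of Bravo-Hermsdorff, Busa-Fekete, Ghavamzadeh, Mu\~noz Medina and Syed states that a server can estimate the Shannon entropy within $\eps d$, with probability $1-\delta$, from an expected $O(d\log(d/\delta)/(\alpha^2\eps^5))$ messages of constant length that satisfy $\alpha$-local differential privacy. We give a short, self-contained proof of this guarantee using a different estimator. The estimator is an average of independent copies of one bounded random variable, obtained by running Prim's algorithm on noisy weights for a random number of steps. It needs no rounding of weights and no estimates of component counts. The same argument gives the better bound $O(d\log^4(2/\eps)\log(2/\delta)/(\alpha^2\eps^4))$.
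\end{abstract}

\section{Introduction}

In distributed estimation the samples stay with their owners, and the server sees only short, randomized reports. The entropy of a high-dimensional distribution is hard to estimate in this way, because the support is exponentially large. The problem becomes tractable when the dependencies among the $d$ variables form a tree. The entropy is then determined by the distributions of pairs of variables \cite{CL}, so it is enough to ask each user about two coordinates of their sample.

Since the tree is unknown, the obvious method examines all $\binom d2$ pairs. Bravo-Hermsdorff et al.\ \cite[Theorem 5.2]{BBG} showed that an adaptive server needs only a nearly linear number of users. Their proof rounds the pairwise mutual informations to about $1/\eps$ levels, estimates the number of connected components of a graph at every level, and assembles these numbers into the weight of a maximum spanning tree.

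In this paper we work with one random variable instead. Pick a random coordinate $v$ and grow a set from it greedily, for a random number of steps, always along the pair with the largest mutual information. Let $B$ be the smallest mutual information used. Then $H(X_v)-B$ has mean exactly $H(X)/d$. If every greedy step is only accurate to within $\eta$, the search may visit entirely different coordinates, but the value it reports is still within $\eta$ of $B$. Averaging finishes the proof.

\subsection{Our contributions}

\begin{itemize}[leftmargin=*]
\item A short proof of all the guarantees in \cite[Theorem 5.2]{BBG}, in the same model and under the same assumptions (Theorem~\ref{thm:main}). The only outside results we use are the chain rule, the data processing inequality, Hoeffding's inequality and a continuity bound for $x\log x$.
\item A smaller sample complexity. The factor $\log d$ disappears, and $\eps^{-5}$ becomes $\eps^{-4}\log^4(2/\eps)$. Each user sends a single bit.
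\end{itemize}

The theorem in \cite{BBG} is phrased for a particular algorithm, and we prove its guarantees for a different one. Section~\ref{sec:compare} explains why some change of algorithm is needed to meet the stated sample bound. The other results of \cite{BBG} are not treated here.

\section{Related Work}

Sublinear estimation of the weight of an optimal spanning tree began with Chazelle, Rubinfeld and Trevisan \cite{CRT}, who counted components by searching from random vertices. The stopping rule $\Pr[Z\ge z]=1/z$ comes from this line of work. It is also used in \cite{BBG}, which follows \cite{Bansal,CS}.

With exact weights, the idea of stopping Prim's algorithm \cite{Prim} at a random time and reporting its worst edge is due to Patlin and van den Brand \cite{PB}, who use it to sample a uniformly random edge of the optimal tree. Our Eq.~\eqref{eq:mean} is a form of their observation, and we include its proof. Similar expressions for the weight of a tree appear in the ``folk solution'' for sharing the cost of a network \cite{BM}. What we add is the stability of this estimator under inexact steps, the use of a tolerance that grows with the length of the run, and the application to private entropy estimation.

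Both of our subroutines are standard. The first is Warner's randomized response \cite{Warner} followed by a plug-in estimate. The second is a knockout tournament whose later rounds are played more carefully. It is adapted from Falahatgar et al.\ \cite{FOPS}, with earlier versions of the idea in \cite{FRPU,EMM}. We prove what we need about both.

\section{Entropy and Mutual Information}

Let $X=(X_1,\dots,X_d)$ take values in $[c]^d$, where $d\ge2$ and $c\ge 2$ is a constant. Constants in $O(\cdot)$ depend only on $c$. We write $\log$ for the natural logarithm, but measure the Shannon entropy $H$ in base $c$. Any other base only rescales $\eps$ by a constant. We view pairs $ij$ as edges of the complete graph on $[d]$, with \emph{weights}
\[
w(ij)=I(X_i;X_j)=H(X_i)+H(X_j)-H(X_i,X_j).
\]
Every $H(X_i)$ and every weight lies in $[0,1]$.

We call $X$ \emph{tree-structured} if it is a Markov random field on some tree $T$ with vertex set $[d]$. That is, once $T$ is rooted, the law of $X$ is the product of the conditional laws of each $X_i$ given its parent $X_{\pa(i)}$, with no conditioning at the root. Since $H(X_i\mid X_{\pa(i)})=H(X_i)-I(X_i;X_{\pa(i)})$, the chain rule gives the identity of Chow and Liu \cite{CL},
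\begin{equation}\label{eq:chain}
H(X)=\sum_{i=1}^d H(X_i)-\sum_{e\in T}w(e).
\end{equation}
The variables along a path of $T$ form a Markov chain, so the data processing inequality gives
\begin{equation}\label{eq:dpi}
w(ij)\le w(e)\qquad\text{for every edge $e$ on the path from $i$ to $j$ in $T$.}
\end{equation}

\section{Estimation Protocol and Evaluation Criteria}

We use the \emph{sequentially interactive} model of \cite{BBG}. Every user holds an independent copy of $X$. The server does not know $T$. It contacts users one at a time, never returns to a user, and may base each question on earlier answers. It makes only \emph{pair observations}, meaning that each question concerns at most two coordinates. An algorithm is judged by its error and by the following criteria.
\begin{itemize}[leftmargin=*]
\item \emph{Sample complexity}: how many users are contacted.
\item \emph{Communication complexity}: the length in bits of the longest answer.
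\item \emph{Privacy}: the algorithm is \emph{$\alpha$-locally differentially private} if changing a user's sample changes the probability of each of their possible answers by a factor of at most $e^\alpha$.
\end{itemize}
Throughout, $\alpha,\eps,\delta\in(0,1)$. This range of $\alpha$ is also the one used in \cite[Section 5.1]{BBG}.

\section{Estimating the Entropy of a Tree-structured Distribution}

We describe two subroutines and then the estimator. The proofs are in the appendices.

\subsection{Estimating the Weight of One Edge}

An \emph{$(\eta,\gamma)$-estimate} of a number is a random variable in $[0,1]$ that is within $\eta$ of that number with probability at least $1-\gamma$. For $\eta,\gamma\in(0,1)$ let
\[
n(\eta,\gamma)=\frac{\log^2(2/\eta)\,\log(2/\gamma)}{\alpha^2\eta^2}.
\]

\begin{lemma}\label{lem:pair}
For any $i,j\in[d]$, the server can compute an $(\eta,\gamma)$-estimate of $I(X_i;X_j)$ from $O(n(\eta,\gamma))$ users, each of whom sends one $\alpha$-locally differentially private bit about $(X_i,X_j)$.
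\end{lemma}

The case $i=j$ gives an estimate of $H(X_i)$. All communication below goes through this lemma, and every estimate uses new users. Its guarantee therefore holds conditionally on everything that happened earlier.

\subsection{Selecting a Nearly Heaviest Edge}

Algorithm~\ref{alg:ko} finds a nearly heaviest edge in a list. In each round only the match played by the current heaviest edge matters, so no union bound over the list is needed.

\begin{algorithm}[ht]
\caption{$\KO(A,\eta,\gamma)$, for a nonempty list of edges $A$}\label{alg:ko}
\begin{algorithmic}[1]
\State Repeat entries of $A$, if necessary, until its length is a power of two.
\State Compute an $(\eta/10,\gamma/4)$-estimate of the weight of each entry.
\If{$A$ has one entry} \Return that entry and its estimate.
\EndIf
\State Match the entries two by two. Form $A'$ by keeping from each match the entry with the larger estimate, breaking ties arbitrarily.
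\State \Return $\KO(A',4\eta/5,\gamma/2)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ko}
Algorithm~\ref{alg:ko} contacts $O(|A|\,n(\eta,\gamma))$ users. It returns $e\in A$ and $y\in[0,1]$ such that, with probability at least $1-\gamma$,
\begin{equation}\label{eq:ko}
\max_{f\in A}w(f)-\eta\;\le\; y\;\le\; w(e)+\eta.
\end{equation}
\end{lemma}

\subsection{Our Algorithm for Tree-structured Distributions}

Each trial of Algorithm~\ref{alg:main} takes $Z$ steps of Prim's algorithm from a random vertex, which involves at most $Z^2d$ candidate edges in total. Long runs are rare, so they can be less accurate. A tolerance proportional to $\sqrt Z$ saves a factor of $Z$ in their cost, and the average error stays small because $\E\sqrt Z$ is finite.

\begin{algorithm}[ht]
\caption{Entropy estimation by randomly stopped greedy search}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\theta=\eps/6$ and $R=\lceil 2\log(2/\delta)/\theta^2\rceil$.
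\For{$r=1,\dots,R$}
  \State Draw $v\in[d]$ and $U\in(0,1]$ uniformly and independently.
  \State Let $Z=\lfloor 1/U\rfloor$ and $\eta=\theta\sqrt Z$. \Comment{$\Pr[Z\ge z]=1/z$ for $z=1,2,\dots$}
  \State $S\gets\{v\}$ and $Y\gets0$.
  \If{$Z<d$ and $\eta<1$}
    \For{$s=1,\dots,Z$}
      \State $(e_s,y_s)\gets\KO(\text{edges with exactly one end in }S,\ \eta,\ \theta/Z)$.
      \State Add the other end of $e_s$ to $S$.
    \EndFor
    \State $Y\gets\min\{y_1,\dots,y_Z\}$.
  \EndIf
  \State Compute a $(\theta,\theta)$-estimate $h$ of $H(X_v)$, and let $D_r=h-Y$.
\EndFor
\State \Return $\hH=\frac dR\sum_{r=1}^R D_r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is sequentially interactive and $\alpha$-locally differentially private. It makes only pair observations and receives one bit per user. Its expected sample complexity is
\[
O\!\left(\frac{d\,\log^4(2/\eps)\,\log(2/\delta)}{\alpha^2\eps^4}\right),
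\qquad\text{and in particular}\qquad
O\!\left(\frac{d\log(d/\delta)}{\alpha^2\eps^5}\right).
\]
For every tree-structured $X$, its output satisfies $\Pr\big[|\hH-H(X)|\le\eps d\big]\ge1-\delta$.
\end{theorem}

\subsection{Comparison to Prior Work}\label{sec:compare}

The proof in \cite{BBG} has several steps with no counterpart here. It rounds the weights, separates small components from large ones at each level, proves a concentration bound for each level, and uses Kruskal's algorithm to recombine the levels. It also needs one fixed noisy graph on which all searches agree and all estimates are accurate. In our proof thresholds occur only in the analysis, the only counting fact is the number of edges in a forest, and the trials are independent. A trial that goes wrong just adds to the bias, so $\delta$ enters only through the final average.

The tournament is the one ingredient that \cite{BBG} does not have, and it serves only to remove a factor of $\log d$. Taking the largest of $|A|$ separate $(\eta,\gamma/|A|)$-estimates also gives Eq.~\eqref{eq:ko}. A reader content with $\tilde O(d/(\alpha^2\eps^4))$ samples can therefore skip Algorithm~\ref{alg:ko} and Appendix~\ref{app:ko}.

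We include it because the sample count in \cite[Appendix B]{BBG} is made only up to logarithmic factors, while the theorem there displays a single logarithm. The difference is real. Take independent fair bits, fix $\alpha$ and a small $\eps$, and let $\delta=1/d$. Algorithm 1 of \cite{BBG} then scans all edges at $\Theta(\log d)$ random vertices and spends $\Theta(\log d)$ samples per edge, for a total of order $d\log^2d$ instead of $d\log d$. Separately, Issartel \cite{Issartel} has pointed out that the small-support estimator of \cite[Theorem 5.1]{BBG} needs logarithmic factors that are omitted there. Lemma~\ref{lem:pair} keeps these factors, and Theorem~\ref{thm:main} still meets the displayed bound.

\section{Conclusion and Future Work}

The entropy per variable of a tree-structured distribution is the mean of a bounded quantity that a short greedy search can approximate. This gives a direct proof that the entropy can be estimated privately from a number of one-bit reports that is linear in $d$. We have not tried to optimize the dependence on $\eps$. Combining trials run at several accuracies is a natural way to try to lower it.

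\begin{thebibliography}{99}

\bibitem{Bansal}
V.~Bansal.
Sublinear-time algorithms for estimating the weight of minimum spanning trees.
Unpublished manuscript, 2003, as cited in \cite{BBG}.

\bibitem{BM}
A.~Bogomolnaia and H.~Moulin.
Sharing a minimal cost spanning tree: Beyond the Folk solution.
\emph{Games and Economic Behavior}, 69:238--248, 2010.

\bibitem{BBG}
G.~Bravo-Hermsdorff, R.~Busa-Fekete, M.~Ghavamzadeh, A.~Mu\~noz Medina, and U.~Syed.
Private and communication-efficient algorithms for entropy estimation.
In \emph{NeurIPS}, 2022. We refer to the corrected version, arXiv:2305.07751, 2023.

\bibitem{CRT}
B.~Chazelle, R.~Rubinfeld, and L.~Trevisan.
Approximating the minimum spanning tree weight in sublinear time.
\emph{SIAM Journal on Computing}, 34(6):1370--1379, 2005.

\bibitem{CL}
C.~Chow and C.~Liu.
Approximating discrete probability distributions with dependence trees.
\emph{IEEE Transactions on Information Theory}, 14(3):462--467, 1968.

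\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{CS}
A.~Czumaj and C.~Sohler.
Estimating the weight of metric minimum spanning trees in sublinear-time.
In \emph{STOC}, pages 175--183, 2004.

\bibitem{EMM}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
PAC bounds for multi-armed bandit and Markov decision processes.
In \emph{COLT}, 2002.

\bibitem{FOPS}
M.~Falahatgar, A.~Orlitsky, V.~Pichapati, and A.~T. Suresh.
Maximum selection and ranking under noisy comparisons.
In \emph{ICML}, 2017. arXiv:1705.05366.

\bibitem{FRPU}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal.
Computing with noisy information.
\emph{SIAM Journal on Computing}, 23(5):1001--1018, 1994.

\bibitem{Issartel}
Y.~Issartel.
Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums.
arXiv:2611.25063, 2026.

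\bibitem{PB}
G.~Patlin and J.~van den Brand.
Sublinear-time algorithm for MST-weight revisited.
In \emph{Symposium on Simplicity in Algorithms (SOSA)}, 2025.

\bibitem{Prim}
R.~C. Prim.
Shortest connection networks and some generalizations.
\emph{Bell System Technical Journal}, 36(6):1389--1401, 1957.

\bibitem{Warner}
S.~L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
\emph{Journal of the American Statistical Association}, 60(309):63--69, 1965.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:pair}}

\begin{proof}
Let $\varphi(p)=-p\log p$, with $\varphi(0)=0$. Then $I(X_i;X_j)\log c$ is a sum of $c^2+2c$ terms $\pm\varphi(p)$, where each $p$ is the probability of an event determined by $(X_i,X_j)$.

For each of these events, ask $m$ new users for its indicator, flipped with probability $q=1/(1+e^\alpha)$. This is private because $(1-q)/q=e^\alpha$. An answer has mean $q+(1-2q)p$, and $1-2q=\tanh(\alpha/2)\ge\alpha/3$. Solve for $p$ using the average answer, and clip the result to $[0,1]$ to get $\hat p$. By Hoeffding's inequality, $m=O(\log(2/\gamma)/(\alpha\rho)^2)$ ensures that $|\hat p-p|\le\rho$ for all the events, with probability at least $1-\gamma$.

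For $p,\hat p\in[0,1]$ with $|\hat p-p|\le1/2$ we have $|\varphi(\hat p)-\varphi(p)|\le\varphi(|\hat p-p|)$ \cite[proof of Theorem 17.3.3]{CT}. So for $\rho\le1/e$ the plug-in estimate, clipped to $[0,1]$, has error $O(\rho\log(1/\rho))$. This is at most $\eta$ when $\rho$ is a small enough constant times $\eta/\log(2/\eta)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ko}}\label{app:ko}

\begin{proof}
We prove Eq.~\eqref{eq:ko} by induction on the padded length of $A$. It is clear for one entry. Otherwise fix a heaviest entry. With probability at least $1-\gamma/2$, this entry and its opponent are both estimated within $\eta/10$, and then $\max_{A'}w\ge\max_Aw-\eta/5$. Given $A'$, the recursive call satisfies $\max_{A'}w-4\eta/5\le y\le w(e)+4\eta/5$ with probability at least $1-\gamma/2$. Together these give Eq.~\eqref{eq:ko}.

At recursion depth $k\ge0$ there are at most $2|A|/2^k$ entries, and each needs $O\big((25/16)^k(k+1)^3\,n(\eta,\gamma)\big)$ users by Lemma~\ref{lem:pair}. The bound follows because $\sum_k(25/32)^k(k+1)^3$ converges.
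\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Every user takes part in just one application of Lemma~\ref{lem:pair}, which gives the claims about interaction, privacy and communication.

Let $X$ be tree-structured and consider one trial. For $t\ge0$, let $F_t$ be the forest on $[d]$ formed by the edges of $T$ of weight greater than $t$, and let $C_t$ be the component of $v$ in $F_t$. Define
\[
B=\min\{t\ge0:\ |C_t|\le Z\}.
\]
The size $|C_t|$ is a nonincreasing, right-continuous step function of $t$, and $|C_1|=1$. So $B$ is well defined and lies in $[0,1]$, and $B>t$ exactly when $|C_t|>Z$.

\paragraph{The mean of $B$.}
Summing $1/|C_t|$ over all choices of $v$ counts the components of $F_t$. Since $F_t$ is a forest,
\[
\Pr[B>t]=1-\E\frac1{|C_t|}=\frac{d-\#\{\text{components of }F_t\}}d=\frac{\#\{e\in T: w(e)>t\}}d .
\]
Integrating over $t\ge0$ and then using Eq.~\eqref{eq:chain}, we get
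\begin{equation}\label{eq:mean}
\E B=\frac1d\sum_{e\in T}w(e),
\qquad\text{so}\qquad
\E\big[H(X_v)-B\big]=\frac{H(X)}d .
\end{equation}

\paragraph{The search approximates $B$.}
Fix $v$ and $Z$. We claim that $|Y-B|\le\eta$ with probability at least $1-\theta$. This is trivial if $\eta\ge1$, and if $Z\ge d$ then $Y=B=0$. Otherwise, with probability at least $1-\theta$, all $Z$ calls to $\KO$ satisfy Eq.~\eqref{eq:ko}. Suppose that they do.
\begin{itemize}[leftmargin=*]
\item The set $S$ starts inside $C_B$ and ends with $Z+1>|C_B|$ vertices, so some $e_s$ leaves $C_B$. The path in $T$ between its ends contains an edge outside $F_B$, so $w(e_s)\le B$ by Eq.~\eqref{eq:dpi}. Hence $Y\le y_s\le B+\eta$.
\item Let $0\le t<B$. At every call we have $v\in S$ and $|S|\le Z<|C_t|$, so some edge of $F_t$ leaves $S$. Hence every $y_s$ exceeds $t-\eta$. Letting $t$ increase to $B$ gives $Y\ge B-\eta$. If $B=0$, this holds because $Y\ge0$.
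\end{itemize}

\paragraph{Averaging.}
We have $\E\sqrt Z\le\E U^{-1/2}=2$, so the claim gives $\E|Y-B|\le\E\eta+\theta\le3\theta$. Also $\E|h-H(X_v)|\le2\theta$. By Eq.~\eqref{eq:mean}, $\E D_r$ is within $5\theta$ of $H(X)/d$. The $D_r$ are independent and identically distributed in $[-1,1]$. By Hoeffding's inequality, their average is within $\theta$ of its mean except with probability at most $2e^{-R\theta^2/2}\le\delta$. When it is, $|\hH-H(X)|\le6\theta d=\eps d$.

\paragraph{Sample complexity.}
This part holds for any $X$. Let $L=\log(2/\eps)$. A trial with $Z=z$ searches only if $z<\theta^{-2}$. It then makes $z$ calls to $\KO$, each on at most $zd$ edges and with failure parameter $\theta/z\ge\theta^3$. By Lemma~\ref{lem:ko} these calls contact
\[
O\big(z^2d\cdot n(\theta\sqrt z,\theta/z)\big)=O\!\left(\frac{z\,dL^3}{\alpha^2\eps^2}\right)
\]
users. The estimate $h$ needs $O(L^3/(\alpha^2\eps^2))$ more. Since
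\[
\sum_{z<\theta^{-2}}z\Pr[Z=z]=\sum_{z<\theta^{-2}}\frac1{z+1}=O(L),
\]
a trial contacts $O(dL^4/(\alpha^2\eps^2))$ users in expectation. Multiplying by $R$ gives the first bound. The second follows from $L^4=O(1/\eps)$ and $d\ge2$.
\end{proof}

\end{document}
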